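# Components of the Graph of Dual-Efficient Bases in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a degenerate multiobjective linear program, the graph formed by the dual-efficient bases and the efficient pivots may be disconnected. We ask how many components it can have and how hard it is to recognize connectedness. Let $\delta$ be the codimension of the space spanned by the constraint columns used by efficient vertices, and let $s$ be the number of other columns. The graph is connected if $\delta=0$, even when all vertices are degenerate. For $s>\delta\ge1$, the largest possible number of components equals the largest number of vertices of a $\delta$-polytope with $s$ facets. Deciding connectedness is NP-complete when $\delta$ is bounded by a positive constant, and PSPACE-complete in general. Two objectives suffice for both hardness results.

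**Key Words.** Multiobjective linear programming, dual-efficient bases, degeneracy, connectedness, computational complexity.

## 1. Introduction

Simplex methods for multiobjective linear programming explore a graph whose nodes are the dual-efficient bases (Refs. 1–3). Without degeneracy, this graph is connected. Armand and Malivert (Ref. 4) showed by an example that it can otherwise be disconnected, even if negative pivots are allowed. They proved that the lexicographic rule selects a connected subgraph which reaches every efficient vertex; see Refs. 5 and 6 for related results. They deduced that the whole graph is connected when some efficient vertex is nondegenerate. We know of no weaker sufficient condition for several objectives, and of no study of the components themselves. For a single objective, graphs of feasible or optimal bases are treated in Refs. 7–9.

We therefore ask what governs the number of components. The answer is the part of the degeneracy that is common to all efficient vertices, measured by an integer $\delta$. The number of components is bounded by the number of vertices of a polyhedron in $\mathbb R^\delta$. The bound is exact for every constraint system with a bounded feasible set, if the worst objective using the given columns is taken. In particular, the hypothesis of Ref. 4 can be replaced by $\delta=0$. This condition can hold in assignment problems, where every vertex is degenerate.

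The same integer governs the complexity of deciding connectedness. The question is NP-complete for $\delta\le d$, for each fixed $d\ge1$, and PSPACE-complete without a bound on $\delta$. The closest hardness results we know concern other questions. It is NP-hard to decide whether a parametric program uses a given variable (Ref. 10). It is PSPACE-complete to join two vertices of a cube by a path subject to a constant number of linear inequalities (Ref. 11).

Section 2 describes the components through dual solutions and through perturbations of the right-hand side. Section 3 gives the bounds, Section 4 the complexity results, and Section 5 some examples.

## 2. Dual-Efficient Bases

We consider the problem
$$\text{(P)}\qquad \max\{Cx: x\in S\},\qquad S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$
where $C$ has $k$ rows and $A$ is an $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$. Slack variables are counted among the $x_j$. Vector inequalities are componentwise. We assume throughout that (P) has an efficient solution.

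Recall that $x$ is efficient if and only if, for some $\lambda>0$, it solves
$$\text{(LP}(\lambda))\qquad \max\{\lambda^TCx:x\in S\}.$$
The dual of LP$(\lambda)$ minimizes $b^Tu$ over
$$Q(\lambda)=\{u:A^Tu\ge C^T\lambda\}.$$
The set $\Lambda$ of those $\lambda>0$ for which $Q(\lambda)\ne\varnothing$ is convex and nonempty.

A basis is a set $B$ of $m$ indices with $A_B$ nonsingular. It is feasible if $A_B^{-1}b\ge0$. We put
$$u_B(\lambda)=A_B^{-T}C_B^T\lambda,\qquad \Lambda(B)=\{\lambda>0:u_B(\lambda)\in Q(\lambda)\}.$$
A feasible basis is *$\lambda$-optimal* if $\lambda\in\Lambda(B)$, and *dual-efficient* if $\Lambda(B)\neq\varnothing$.

The graphs of Ref. 4 have the dual-efficient bases as nodes. Two nodes $B$ and $B'=B+j-i$ are adjacent in $\mathscr H_-$ if column $j$ has zero reduced cost for some $\lambda\in\Lambda(B)$. In that case, $u_{B'}(\lambda)=u_B(\lambda)$. They are adjacent in $\mathscr H$ if, in addition, the pivot element is positive. Both relations are symmetric.

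Let $J$ be the set of indices $j$ such that $x_j>0$ at some efficient vertex. We define
$$L=\operatorname{span}\{a_j:j\in J\},\qquad \delta=m-\dim L,\qquad s=n-|J|.$$
We call $\delta$ the *common degeneracy* of (P). It does not exceed the number of zero basic variables of any dual-efficient basis.

Our first description of the components uses the set of extreme dual solutions,
$$\mathcal U=\{(\lambda,u):\lambda\in\Lambda,\ u\text{ is a vertex of }Q(\lambda)\text{ minimizing }b^Tu\}.$$

**Proposition 2.1.**

(i) The components of $\mathscr H_-$ correspond bijectively to the connected components of $\mathcal U$.

(ii) If the efficient set is bounded, then $\mathscr H$ and $\mathscr H_-$ have the same components.

**Proof.** (i) For a dual-efficient basis $B$, the set
$$\mathcal U_B=\{(\lambda,u_B(\lambda)):\lambda\in\Lambda(B)\}$$
is convex and is a relatively closed subset of $\mathcal U$.

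Take $(\lambda,u)\in\mathcal U$, and let $E$ index the dual constraints active at $u$. The columns in $E$ have rank $m$, and $E$ contains the support of an optimal vertex of LP$(\lambda)$. Hence $E$ contains a feasible basis. The feasible bases contained in $E$ are exactly those with $(\lambda,u)\in\mathcal U_B$.

These bases are linked by pivots of either sign inside $E$. Indeed, the graph of the face $\{x\in S:x_j=0,\ j\notin E\}$ is connected, each of its edges is realized by a pivot, and the bases of one vertex are linked by basis exchanges. All these pivots are edges of $\mathscr H_-$.

Thus the sets $\mathcal U_B$ cover $\mathcal U$, and two of them meet only if their bases lie in one component. Since adjacent bases have intersecting sets, (i) follows.

(ii) Let $B'=B+j-i$ arise from a negative pivot, with weight $\lambda$. Let $d$ be the direction in which $x_j$ enters, so that $d_j=1$ and $d_i>0$. Since LP$(\lambda)$ has no optimal ray, the ratio test selects an index $l\in B$ with $d_l<0$. The basis $B''=B+j-l=B'+i-l$ is $\lambda$-optimal. It is reached from $B$ and from $B'$ with the positive pivot elements $-d_l$ and $-d_l/d_i$. □

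The second description perturbs $b$, as in the theory of chamber complexes (Ref. 12). A *column hyperplane* is a hyperplane spanned by columns of $A$. A vector is *generic* if it lies in no column hyperplane. For a feasible basis $B$, we introduce
$$W_B=\{w:A_B^{-1}(b+\varepsilon w)>0\text{ for all small }\varepsilon>0\}.$$
This open cone is defined by the positivity of $A_B^{-1}w$ in the degenerate rows of $B$. It is contained in the closed cone
$$T=\operatorname{cone}(A)+\mathbb Rb$$
of feasible perturbations. The next statement is essentially Theorem 2.2 of Ref. 4, with a generic perturbation in place of the lexicographic rule.

**Proposition 2.2.** Let $w\in T$ be generic. The dual-efficient bases with $w\in W_B$ lie in one component of $\mathscr H$, and every efficient vertex is specified by one of them.

**Proof.** For small $\varepsilon>0$, the system with right-hand side $b+\varepsilon w$ is feasible and nondegenerate. Its feasible bases are the feasible bases of (P) with $w\in W_B$.

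For each $\lambda\in\Lambda$, its $\lambda$-optimal bases are the vertices of a nonempty face, and the edges of this face are edges of $\mathscr H$. These bases therefore lie in one component $\Gamma(\lambda)$. Along a segment of $\Lambda$, the sets on which $\Gamma(\lambda)$ is constant are closed and finite in number. Hence $\Gamma(\lambda)$ is constant.

Let the vertex $x$ solve LP$(\lambda)$. Decrease slightly the entries of $C^T\lambda$ outside the support of $x$, so that $x$ becomes the unique optimum. Take an optimal basis for this objective and the right-hand side $b+\varepsilon w$. It is feasible for $b$, so it specifies $x$. It is $\lambda$-optimal if the decrease is small enough. □

To each component $\Gamma$ of $\mathscr H$, we attach the closed region
$$R_\Gamma=\bigcup_{B\in\Gamma}\overline{W_B}.$$
A single cone $W_B$ is invariant along the columns used by one vertex. The key observation is that the union is invariant along the columns used by all efficient vertices.

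**Proposition 2.3.**

(i) The regions $R_\Gamma$ cover $T$.

(ii) If $B$ is dual-efficient and $W_B$ meets $R_\Gamma$, then $B\in\Gamma$.

(iii) $R_\Gamma+L=R_\Gamma$.

**Proof.** Generic vectors are dense in $T$, so (i) follows from Proposition 2.2.

In (ii), the open set $W_B$ meets some $W_{B'}$ with $B'\in\Gamma$. The intersection contains a generic vector, and Proposition 2.2 applies.

For (iii), take $j\in J$ and a generic $w\in W_{B'}$ with $B'\in\Gamma$. Choose an efficient vertex $x$ with $x_j>0$. By Proposition 2.2, it is specified by a basis $B\in\Gamma$ with $w\in W_B$. The row of $x_j$ is not degenerate, so
$$w+\mathbb Ra_j\subset W_B\subset R_\Gamma.$$
Such vectors $w$ are dense in $R_\Gamma$. Hence $R_\Gamma$ is invariant along every $a_j$ with $j\in J$. □

## 3. Number of Components

For a vector $\gamma=(\gamma_j)_{j\notin J}$, consider
$$V(\gamma)=\{v\in L^\perp:a_j^Tv\ge\gamma_j,\ j\notin J\}.$$
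This polyhedron is defined by $s$ inequalities in a space of dimension $\delta$, and it contains no line. Let $\tau(J)$ be its largest number of vertices as $\gamma$ varies. This number depends only on $A$ and $J$.

A small decrease of $\gamma$ does not reduce the number of vertices. The maximum is therefore attained at some $\gamma$ for which the inequalities can be satisfied strictly.

**Theorem 3.1.** Each of the graphs $\mathscr H$ and $\mathscr H_-$ has at most $\tau(J)$ components.

**Proof.** It suffices to treat $\mathscr H$. Fix $\lambda\in\Lambda$. Subtract a small positive vector from $C^T\lambda$ to obtain a vector $c$ such that the nonempty polyhedron
$$Q=\{u:A^Tu\ge c\}$$
has exactly $m$ active constraints at each vertex. Each vertex of $Q$ then has a unique basis $B$. If the perturbation is small enough, all these bases satisfy $\lambda\in\Lambda(B)$.

The cone generated by $\{a_j:j\in J\}$ contains $b$ and spans $L$. We can thus choose $b'$ in this cone with two properties:

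(a) every basis that is feasible for $b'$ is feasible for $b$;

(b) every subspace that is spanned by columns and contains $b'$ also contains $L$.

Indeed, (a) holds near $b$, and (b) excludes finitely many proper subspaces of $L$.

Let $F$ be the face of $Q$ on which $b'^Tu$ is minimal. The basis of each vertex of $F$ is feasible for $b'$. By (a), it is dual-efficient.

Take an optimal solution of $\max\{c^Tx:Ax=b',\ x\ge0\}$. The constraints indexed by its support are active on all of $F$. By (b), the corresponding columns span a subspace containing $L$. Since also $b'\in L$, we obtain, for any $u^0\in F$,
$$F=Q\cap(u^0+L^\perp)=u^0+V(\gamma),\qquad \gamma_j=c_j-a_j^Tu^0.$$
So $F$ has at most $\tau(J)$ vertices.

It remains to show that every component $\Gamma$ contains the basis of a vertex of $F$. Choose $B_1\in\Gamma$ and a generic $w$ in the interior of $\operatorname{cone}(A_{B_1})$. Then $w\in W_{B_1}$. For $\mu>0$, Proposition 2.3(iii) gives
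$$w'=w+\mu b'\in R_\Gamma\cap\operatorname{cone}(A).$$
For large $\mu$, the vector $w'$ is generic, and the minimum of $w'^Tu$ over $Q$ is attained at a vertex of $F$. The basis $B$ of this vertex satisfies $A_B^{-1}w'\ge0$, hence $A_B^{-1}w'>0$. Thus $w'\in W_B$, and $B\in\Gamma$ by Proposition 2.3(ii). □

McMullen's upper bound theorem (Ref. 13) states that, for $s>\delta\ge1$, the largest number of vertices of a $\delta$-polytope with at most $s$ facets is
$$M(s,\delta)=\binom{s-\lceil\delta/2\rceil}{\lfloor\delta/2\rfloor}+\binom{s-\lfloor\delta/2\rfloor-1}{\lceil\delta/2\rceil-1}.$$

**Corollary 3.1.** If $\delta=0$ or $s=\delta$, then $\mathscr H$ and $\mathscr H_-$ are connected. Otherwise, each has at most $M(s,\delta)$ components.

**Proof.** In the first two cases, $V(\gamma)$ has at most one vertex.

Otherwise, we may suppose that $V(\gamma)$ has dimension $\delta$ and at least two vertices. Then its $s$ constraints are never all active at one point. Consequently, the cone
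$$\{(v,t)\in L^\perp\times\mathbb R:a_j^Tv\ge t\gamma_j,\ j\notin J\}$$
is pointed. It is a cone over a $\delta$-polytope with at most $s$ facets, and distinct vertices of $V(\gamma)$ give distinct extreme rays. Hence $\tau(J)\le M(s,\delta)$. □

The bound of Theorem 3.1 cannot be improved from a knowledge of $A$, $b$, and $J$, at least when $S$ is bounded.

**Theorem 3.2.** Let $\Phi$ be a nonempty bounded face of $S$, and let $J$ index the variables that do not vanish identically on $\Phi$. There is a single objective whose efficient set is $\Phi$ and for which both graphs have exactly $\tau(J)$ components.

**Proof.** Choose $\gamma$ attaining $\tau(J)$, and $v^0\in L^\perp$ with $a_j^Tv^0>\gamma_j$ for all $j\notin J$. Put $c_j=0$ for $j\in J$, and $c_j=\gamma_j$ otherwise. Since $b\in L$, we have on $S$
$$c^Tx=\sum_{j\notin J}(\gamma_j-a_j^Tv^0)x_j.$$
The optimal set is therefore $\Phi$. As $\Phi$ is bounded, its vertices use exactly the columns in $J$. By complementary slackness, the dual optimal set is $V(\gamma)$. So $\mathcal U$ consists of $\tau(J)$ disjoint open rays, and Proposition 2.1 applies. □

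**Corollary 3.2.** Suppose that $S$ is bounded and contains a point $x>0$. Let $J$ be as in Theorem 3.2. The graph $\mathscr H$ is connected for every objective matrix whose efficient vertices use exactly the columns in $J$ if and only if $\delta=0$.

**Proof.** Suppose that $v\in L^\perp$ and $a_j^Tv\ge0$ for all $j\notin J$. Then $0=b^Tv=\sum_jx_ja_j^Tv$ forces $v=0$. Hence $V(-1,\dots,-1)$ is a $\delta$-polytope, and $\tau(J)\ge\delta+1$. Apply Theorem 3.2 and Corollary 3.1. □

**Remark 3.1.** The proof of Theorem 3.1 is constructive. Once the efficient vertices are known, the vertices of $F$ give at most $\tau(J)$ starting bases. From these, every dual-efficient basis can be reached in $\mathscr H$.

## 4. Recognition of Connectedness

The data are now rational. For $k=1$, Proposition 2.1 shows that $\mathscr H_-$ is connected if and only if the dual optimal set has a single vertex. This can be tested in polynomial time, by comparing that set with its tangent cone at one vertex.

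For $k=2$, the situation is different. We first show that two objectives can describe the vertices of a moving polyhedron. Let $f\ge0$, and let
$$D_t=\{u\ge0:Gu\le g+tg'\},\qquad \alpha<t<\beta.$$
Suppose that each $D_t$ contains a point with $Gu<g+tg'$. Consider the problem
$$\max\begin{bmatrix}-(g+\alpha g')^Ty\\-(g+\beta g')^Ty\end{bmatrix},\qquad\text{s.t. } -G^Ty+y'=f,\quad y,y'\ge0.\tag{1}$$

**Proposition 4.1.** The efficient set of (1) is nonempty and bounded. The components of $\mathscr H$, and those of $\mathscr H_-$, correspond bijectively to the connected components of
$$\Sigma=\{(t,u):\alpha<t<\beta,\ u\text{ is a vertex of }D_t\text{ minimizing }f^Tu\}.$$

**Proof.** For $\lambda>0$, we have
$$Q(\lambda)=(\lambda_1+\lambda_2)D_t,\qquad t=\frac{\lambda_1\alpha+\lambda_2\beta}{\lambda_1+\lambda_2}.$$
The point $y=0$, $y'=f$ is feasible. So every LP$(\lambda)$ is solvable, and $\mathcal U$ is homeomorphic to $(0,\infty)\times\Sigma$.

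A recession direction $(y,y')$ of an optimal set satisfies $y'=G^Ty$ and $(g+tg')^Ty=0$. For $u\in D_t$ with $Gu<g+tg'$, this gives
$$y^T(g+tg'-Gu)=-u^Ty'\le0.$$
Hence $y=0$ and $y'=0$. The efficient set is thus a finite union of bounded faces, and Proposition 2.1 applies. □

We next encode a combinatorial graph in $\Sigma$. Subsets of $\{1,\dots,N\}$ are identified with vectors $v\in\{0,1\}^N$. Let $\Psi$ be a Boolean formula made of binary AND and OR gates, with $q$ leaves, each a variable or its negation.

For $1\le\kappa\le N-2$, we define a bipartite graph $\mathscr M(\Psi,\kappa)$. Its nodes are all the $\kappa$-subsets, together with the *allowed* $(\kappa+1)$-subsets, namely those with $\Psi(v)=0$. Its edges are the inclusions. The following construction uses a deformed product (Ref. 14).

**Proposition 4.2.** From $\Psi$ and $\kappa$, one can construct in polynomial time a problem (1), with $f=0$, for which the components of $\Sigma$ correspond bijectively to those of $\mathscr M(\Psi,\kappa)$. The data are integers bounded by a polynomial in $N$ and $q$.

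**Proof.** *Step 1: evaluating the formula.* Introduce $\xi\in[0,1]^N$ and one variable for each gate. A leaf has the value $\xi_i$ or $1-\xi_i$. A gate with input values $e,e'$ and variable $z$ is subject to the usual inequalities
$$\text{AND:}\quad 0\le z,\quad e+e'-1\le z,\quad z\le e,\quad z\le e';$$
$$\text{OR:}\quad z\le1,\quad z\le e+e',\quad e\le z,\quad e'\le z.$$
Let $K$ be the resulting polytope, and let $\zeta$ be the value at the root. Starting from $0<\xi_i<1$ and proceeding gate by gate, we find a point that satisfies all the inequalities strictly.

Fix $v\in\{0,1\}^N$. At each gate, the deviation from the Boolean value under $v$ is at most the sum of the deviations of the two inputs. Hence $K$ has a unique point $r_v$ with $\xi=v$, and on $K$ we have
$$|\zeta-\Psi(v)|\le q\|\xi-v\|_1.$$
The function $\pi_v=\|\xi-v\|_1+\zeta/(2q)$ is affine on $K$, and
$$\frac{\Psi(v)}{2q}+\frac12\|\xi-v\|_1\le\pi_v\le N+1.\tag{2}$$
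So $r_v$ is its unique minimizer, with value $\Psi(v)/(2q)$.

*Step 2: the polytope.* With $\eta=1/(4N+4)$, define
$$D=\{(x,r):r\in K,\ \eta\xi_i\le x_i\le1+\eta(1-\xi_i),\ i=1,\dots,N\},$$
$$h=\sum_ix_i+\frac{\eta\zeta}{2q},\qquad \alpha=\kappa-\frac12,\qquad\beta=\kappa+1+\frac{\eta}{2q}.$$
We call $h$ the height.

The two bounds on $x_i$ never meet, so $D$ has the face lattice of $K\times[0,1]^N$. For each $v$, let $K_v$ be the face on which $x_i$ is at its lower bound when $v_i=0$ and at its upper bound when $v_i=1$. This face is an affine copy of $K$, on which
$$h=|v|+\eta\pi_v\in[\,|v|,\ |v|+1/4\,].\tag{3}$$
Each edge of $D$ either lies in some $K_v$ or is a *cross edge*. A cross edge joins the copies of one vertex of $K$ in $K_v$ and $K_{v'}$, where $v\subset v'$ and $|v'|=|v|+1$.

Let $D_t$ be the section of $D$ by $h=t$. Eliminating $x_1$ puts $D_t$ in the form required for (1), since all coordinates are nonnegative. The interval $(\alpha,\beta)$ lies in the interior of $h(D)$, so each section has a strictly feasible point. Multiplication by $8q(N+1)$ makes the data integral.

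Take $f=0$. Then $\Sigma$ is the part of the slab $\alpha<h<\beta$ covered by the vertices of $D$ and by the edges on which $h$ is not constant.

*Step 3: the components.* By (2) and (3), the face $K_v$ meets the slab exactly when $v$ is a node of $\mathscr M(\Psi,\kappa)$. It lies entirely in the slab when $|v|=\kappa$.

For each node $v$, the piece $\Sigma\cap K_v$ is connected. Indeed, from any of its points we can descend along edges to $r_v$ without leaving the slab.

A cross edge that meets the slab has $|v|\in\{\kappa-1,\kappa,\kappa+1\}$. Its intersection with the slab is an interval. This interval contains the upper endpoint in the first case, and the lower endpoint in the other two. Thus every such interval is attached to a piece. It contains both endpoints only if $|v|=\kappa$ and $v'$ is allowed.

Conversely, if $|v|=\kappa$ and $v'$ is allowed, the cross edge over $r_{v'}$ lies entirely in the slab. The pieces are therefore joined exactly as the nodes of $\mathscr M(\Psi,\kappa)$ are. □

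The *solution graph* of a Boolean formula has the satisfying assignments as nodes, two being adjacent if they differ in one variable. Gopalan et al. (Ref. 15) proved that two questions are PSPACE-complete for 3-CNF formulas: whether every two solutions are joined by a path, and whether two given solutions are.

**Theorem 4.1.** For either graph $\mathscr H$ or $\mathscr H_-$, it is PSPACE-complete to decide whether the graph is connected, and whether two given bases lie in the same component. This holds even if $k=2$, the set $S$ is bounded, the efficient set is one point, and the data are polynomially bounded integers.

**Proof.** Nodes and edges can be recognized by linear programming, so both questions belong to PSPACE.

Let $\varphi$ be a 3-CNF formula in $\nu$ variables. Consider
$$\psi(p,p')=\varphi(p)\wedge\varphi(p'),$$
which has $\kappa=2\nu$ variables. A solution $(p,p')$ of $\psi$ can be joined to a *diagonal* solution $(p'',p'')$ if and only if $p$ and $p'$ are joined in the solution graph of $\varphi$.

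The ground set consists of the $2\kappa$ literals of $\psi$ and two spare elements $o_1,o_2$. An assignment is viewed as a $\kappa$-set of literals. A *link* is the union of two adjacent solutions of $\psi$. Let $\mathcal W$ consist of the solutions of $\psi$ and the $\kappa$-subsets of links. We allow the following $(\kappa+1)$-sets:

(a) the links;

(b) the sets containing both spare elements;

(c) the sets $Z\cup\{o_1\}$, where $Z$ is a $\kappa$-set of literals that is either outside $\mathcal W$ or a diagonal solution.

Each condition is expressed by a formula of polynomial size. For instance, the test for a link is a disjunction over the variable that occurs twice, and the test for a subset of a link is a further disjunction over the missing literal. So we obtain a graph $\mathscr M(\Psi,\kappa)$ with $N=2\kappa+2$.

By (b), all $\kappa$-sets containing a spare element lie in one component $\Gamma_0$. This component also contains the sets (b) and (c), and every $\kappa$-set of literals outside $\mathcal W$.

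Let $\mathscr M'$ be the subgraph induced by $\mathcal W$ and the links. It contains all remaining nodes. The only edges that leave it start at diagonal solutions, and each diagonal solution has such an edge.

A member of $\mathcal W$ that is not an assignment contains both literals of one variable and neither literal of another. It therefore lies in at most two links. If it lies in two, then the four assignments involved are solutions forming a square. Such members create no new connection between solutions, so the components of $\mathscr M'$ correspond to those of the solution graph of $\psi$.

It follows that a solution $(p,p')$ belongs to $\Gamma_0$ exactly when $p$ and $p'$ are joined. Also, $\mathscr M(\Psi,\kappa)$ is connected exactly when every two solutions of $\varphi$ are joined.

Propositions 4.1 and 4.2 transfer both questions to $\mathscr H$ and $\mathscr H_-$. A basis representing a given $\kappa$-set $v$ is found by linear algebra from the point $r_v$ of $K_v$, as in Proposition 2.1.

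Finally, since $f=0$, the feasible set of (1) is a cone, and its bounded efficient set is $\{0\}$. Adding the constraint $\sum_iy_i\le1$ makes $S$ bounded. The efficient point stays the same. The new multiplier vanishes at every dual optimum, so $\mathcal U$ is unchanged. □

When $\delta$ is bounded, Proposition 2.3 provides short certificates of connectedness, although the graph may be exponentially large. In the hardness proof below, one parameter runs through all truth assignments. This idea is used in Refs. 10 and 16.

**Theorem 4.2.** Fix $d\ge1$. For problems with $\delta\le d$, deciding whether $\mathscr H$ is connected is NP-complete, and the same holds for $\mathscr H_-$. Hardness holds even if $k=2$ and every feasible basis has at most one degenerate row.

**Proof.** *Membership.* The certificate begins with at most $m$ dual-efficient bases. The columns in the supports of their vertices must span a subspace $L'\subset L$ of codimension at most $d$.

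Consider the column hyperplanes containing $L'$. Each is spanned by $L'$ and at most $d-1$ columns. They form an arrangement in $\mathbb R^m/L'$, whose open chambers can be listed in polynomial time. We retain the chambers that meet $T$.

Let $w$ be a boundary point of $R_\Gamma$. By Proposition 2.3(iii), the whole of $w+L'$ lies in the boundary. The boundary is covered by finitely many column hyperplanes, so one of them contains $w+L'$. Hence no chamber meets the boundary of a region.

By Proposition 2.3(i), each retained chamber thus lies in some $R_\Gamma$. It meets some $W_B$ with $B$ dual-efficient, by Proposition 2.2. Every such $B$ belongs to $\Gamma$, by Proposition 2.3(ii). Conversely, every such cone $W_B$ meets a retained chamber.

Join two retained chambers if they meet $W_B$ and $W_{B'}$, respectively, where $B$ and $B'$ are equal or adjacent in the graph under study. By the preceding paragraph, this graph of chambers is connected if and only if the graph under study is. The certificate is completed by a spanning tree, with a pair $B,B'$ for each edge. It is verified by linear programming.

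*Hardness.* Let $\varphi$ be a 3-CNF formula in $\nu$ variables. For a clause $e$, let $\sigma_e(x)$ be the sum of its literals, read as $x_i$ or $1-x_i$. For $0<t<1$, consider the system
$$x_1\le t,\qquad x_{i+1}\le5x_i,\qquad x_{i+1}\le5-5x_i\qquad(1\le i\le\nu),$$
$$z\le0,\qquad z\le1-x_{i+1}\quad(1\le i\le\nu),\qquad z\le\sigma_e(x)-4/5\quad(\text{all }e),$$
$$0\le v\le-z.$$
It can be satisfied strictly by choosing the variables in order.

Maximize $(x_1,\dots,x_{\nu+1},z)$ lexicographically. This gives
$$x_1=t,\qquad x_{i+1}=5\min(x_i,1-x_i),\qquad z=z(t)\le0,$$
where $z(t)$ is continuous. The variable $v$ remains free in $[0,-z(t)]$. The optimal vertices therefore form two curves over $(0,1)$. Their union is connected if and only if $z(t)=0$ for some $t$.

If $z(t)=0$, then $x_i\le1/5$ or $x_i\ge4/5$ for each $i\le\nu$. Every clause has $\sigma_e\ge4/5>3/5$, so rounding gives a solution of $\varphi$.

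Conversely, suppose that a solution is given. Put $x_{\nu+1}=1/2$. Going backward, put $x_i=x_{i+1}/5$ if variable $i$ is false, and $x_i=1-x_{i+1}/5$ if it is true. Then $t=x_1$ lies in $(0,1)$ and $z(t)=0$.

It remains to put the system in the form (1). Take the nonnegative variables
$$u=(3-x_1,\dots,3-x_{\nu+1},-z,v)\in\mathbb R^m,\qquad m=\nu+3,$$
and clear denominators. Let $\Delta$ be an integer bound, of polynomial bit length, on the absolute values of the minors of $A=(-G^T,I)$. Put
$$f=(1,\varepsilon,\dots,\varepsilon^{m-2},0),\qquad\varepsilon=1/(\Delta+2).$$

Each edge direction of $D_t$ is normal to a column hyperplane. Each such normal $\rho$ can be scaled to have integer entries bounded by $\Delta$. Then $f^T\rho$ has the sign of the first nonzero entry among $\rho_1,\dots,\rho_{m-1}$, and it vanishes only if all these entries do.

This has two consequences. First, minimizing $f^Tu$ reproduces the lexicographic optimization. By Proposition 4.1, the graphs are connected exactly when $\varphi$ is satisfiable. Second, the right-hand side $f$ lies in only one column hyperplane. No feasible basis can then have two degenerate rows, and $\delta\le1$. □

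## 5. Examples

**Example 5.1.** In Example 2.1 of Ref. 4, the constraints are
$$x+y+z\le3,\qquad 2x+2y+z\le4,\qquad x-y\le0,\qquad x,y,z\ge0,$$
and the efficient vertices are $(0,0,0)$ and $(0,0,3)$. They use $z$ and the first two slack variables. Hence $\delta=1$ and $s=3$. Corollary 3.1 gives the bound $M(3,1)=2$, so the disconnected graphs $\mathscr H$ and $\mathscr H_-$ of that example have exactly two components.

**Example 5.2.** Let $s>\delta\ge1$. Let $\{v:\rho_j^Tv\ge\gamma_j,\ 1\le j\le s\}$ be a dual cyclic $\delta$-polytope, which has $M(s,\delta)$ vertices. Consider the constraints
$$\sum_{j=1}^sx_j\rho_j=0,\qquad \sum_{j=0}^sx_j=1,\qquad x\ge0,$$
and the vertex $\Phi$ given by $x_0=1$. Here $J=\{0\}$ and $\tau(J)=M(s,\delta)$. By Theorem 3.2, the bound of Corollary 3.1 is attained for all these values of $s$ and $\delta$.

**Example 5.3.** Consider a multiobjective transportation problem with positive supplies and demands, all routes present, and one redundant equation removed. Suppose that the routes used by efficient solutions form a bipartite graph with $r$ components. Then $\delta=r-1$.

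After a change of sign at the destinations, $L^\perp$ consists of the node potentials that are constant on each component, taken modulo constants. Each nonempty $V(\gamma)$ is a polytope of the form
$$\{v\in\mathbb R^r/\mathbb R(1,\dots,1):v_i-v_j\ge\gamma_{ij},\ i\ne j\}.$$
Such a polytope has at most $\binom{2r-2}{r-1}$ vertices (Ref. 17). So $\mathscr H$ has at most this many components, whatever the size of the network and the number of objectives.

In particular, $\mathscr H$ is connected whenever the routes used by efficient solutions connect the network. For an assignment problem, it is enough that the union of two efficient vertices be a Hamiltonian cycle. The criterion of Ref. 4 never applies to assignment problems of order at least two.

## 6. Conclusions

The graph of dual-efficient bases can be disconnected only through degeneracy shared by all efficient vertices. The dimension $\delta$ of this shared part, together with the number of unused columns, gives a sharp bound on the number of components. Connectedness is automatic for $\delta=0$, NP-complete to decide under a fixed positive bound on $\delta$, and PSPACE-complete in general. These hardness results concern the bases only: by Ref. 4, any one component yields all efficient vertices. Our reductions use general constraint matrices, and we do not know the complexity of the question for transportation or assignment problems.
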